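# First-Order Entropy Asymptotics for k-Monotone Functions, Uniformly in k, via Trigonometric Moment Spaces

Claude

*Autonomous unpublished manuscript*

*AMS Subject classification:* 46B50 (41A46, 52A40, 62G07)

*Keywords:* metric entropy, bracketing entropy, k-monotone function, completely monotone function, moment space

**Abstract**

For $1\le p<\infty$, we obtain first-order asymptotics, uniform in $1\le m\le\infty$, for the $L^p$ metric and bracketing entropy of the distribution functions on $[0,1]$ with an $m$-monotone density. For fixed finite $m$, either entropy multiplied by $\varepsilon^{1/(m+1)}$ has a limit. For the $L^2$ metric entropy, we identify the limit up to a factor $1+O(m^{-2}\log^2(m+1))$. When $m$ and $1/\varepsilon$ both tend to infinity, at arbitrary rates, both entropies are asymptotic to an explicit integral involving Euler's Beta function.

## 1 Introduction

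A statistician who fits an $m$-monotone density has to choose $m$. The choice $m=1$ allows every decreasing density, while $m=\infty$ allows only completely monotone ones. Since entropy controls the accuracy of nonparametric estimators, it is natural to ask how the entropy of the model changes along this scale. An estimate with unspecified constants depending on $m$ does not answer this question.

For a class $A$ of real functions, let $N(\varepsilon,A,\|\cdot\|)$ be the least number of closed balls of radius $\varepsilon$, with arbitrary centers, that cover $A$. Let $N_{[\,]}(\varepsilon,A,\|\cdot\|)$ be the least number of brackets $\{f:l\le f\le u\}$ of size $\|u-l\|\le\varepsilon$ that cover $A$. Their logarithms are the metric entropy and the bracketing entropy of $A$.

Recall that a function $f$ on $(0,1)$ is $1$-monotone if it is non-negative and non-increasing. For $m\ge2$, it is $m$-monotone if each of $f,-f',\dots,(-1)^{m-2}f^{(m-2)}$ is $1$-monotone and convex. Let $\mathcal M_m$ be the class of distribution functions on $[0,1]$ with an $m$-monotone density, and let $\mathcal M_\infty=\bigcap_m\mathcal M_m$. Using small ball probabilities of integrated Brownian motion, Gao (2008) proved that for fixed finite $m$,

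$$\log N(\varepsilon,\mathcal M_m,\|\cdot\|_2)\asymp\varepsilon^{-1/(m+1)}.$$

Gao and Wellner (2009) obtained bracketing bounds for bounded $k$-monotone functions in $L^p$ and in Hellinger distance. For convex functions, see Dryanov (2009) and Guntuboyina and Sen (2013). At the other end of the scale, Gao, Li and Wellner (2010) proved that the $L^2[0,1]$ entropy of Laplace transforms of probability measures has order $|\log\varepsilon|^3$. These results concern orders of growth. Exact constants are available for Sobolev balls in $L^2$, which are ellipsoids; see Allard and Bölcskei (2024). The classes $\mathcal M_m$ have no such structure.

Throughout the paper, $1\le p<\infty$ and

$$k=m+1,\qquad L=\log(1/\varepsilon).$$

In statements that hold for both entropies, we write $H(\varepsilon,A)$ for either $\log N(\varepsilon,A,\|\cdot\|_p)$ or $\log N_{[\,]}(\varepsilon,A,\|\cdot\|_p)$. We use the following elementary facts freely.

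- $H(r+r',A\pm A')\le H(r,A)+H(r',A')$. If $A$ and $A'$ live on disjoint sets, $r+r'$ can be replaced by $(r^p+r'^p)^{1/p}$.
- On a probability space, $H(2r,A)\le\log N(r,A,\|\cdot\|_\infty)$.
- A set of diameter $\delta$ in a $d$-dimensional normed space is covered by $(1+2\delta/r)^d$ balls of radius $r$.

It is convenient to pass to mixtures. Let $\mathcal G_m$ consist of the functions

$$G(x)=\int_{(0,\infty)}(1-xt/m)_+^m\,d\mu(t),\qquad 0\le x\le1,$$

where $\mu\ge0$ and $\|\mu\|\le1$. For $m=\infty$ the integrand is $e^{-xt}$. For finite $m$, let $\mathcal Q_m$ be the subclass in which $\mu$ is carried by $[m,\infty)$.

**Lemma 1.1.** *There is an absolute constant $C$ such that for $\varepsilon>0$ and $0<r<1/2$,*

$$H(\varepsilon+r,\mathcal G_m)\le H(\varepsilon,\mathcal M_m)+C\log(1/r),$$

*and, if $m<\infty$,*

$$H(\varepsilon+r,\mathcal M_m)\le H(\varepsilon,\mathcal Q_m)+Cm\log(1/r).$$

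*Proof.* If $G\in\mathcal G_m$, then $F(x)=G(0)-G(x)+(1-G(0)+G(1))x$ belongs to $\mathcal M_m$. Since $F+G$ is affine with values in $[0,2]$, the first inequality follows. By Theorem 2.1 of Gao (2008), every $F\in\mathcal M_m$ satisfies $1-F=G+\sum_{j=1}^ma_j(1-x)^j$ with $G\in\mathcal Q_m$, $a_j\ge0$ and $\sum a_j\le1$. These polynomials form a set of uniform diameter at most $1$ in an $m$-dimensional space, which gives the second inequality. $\square$

For $\omega>0$ and $u\in\mathbb R$, define

$$\psi_m(\omega)=\log\omega+\frac12\sum_{j=1}^m\log\Big(1+\frac{\omega^2}{j^2}\Big),\qquad \Lambda_m(u)=\frac1{2\pi}\int_0^\infty\big(u-\psi_m(\omega)\big)_+^2\,d\omega .$$

In terms of Euler's Beta function,

$$\Lambda_m(L)=\frac1{2\pi}\int_0^\infty\log_+^2\frac{|\mathrm B(\mathrm i\omega,m+1)|}{\varepsilon}\,d\omega,$$

with $\Gamma(\mathrm i\omega)$ in place of $\mathrm B(\mathrm i\omega,m+1)$ when $m=\infty$. We prove two theorems.

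**Theorem 1.2.** *For each $1\le p<\infty$ there are constants $C_p$ and $q_p$ with the following property. If $1\le m\le\infty$ and $q:=\min(m,L)\ge q_p$, then*

$$\Big(1-\frac{C_p}{\sqrt q}\Big)p\Lambda_m(L)\le\log N(\varepsilon,\mathcal M_m,\|\cdot\|_p)\le\log N_{[\,]}(\varepsilon,\mathcal M_m,\|\cdot\|_p)\le\Big(1+\frac{C_p}{\sqrt q}\Big)p\Lambda_m(L).$$

**Theorem 1.3.** *Let $1\le m<\infty$ and $1\le p<\infty$. Then the limit*

$$\lim_{\varepsilon\to0^+}\varepsilon^{1/k}\log N(\varepsilon,\mathcal M_m,\|\cdot\|_p)=\kappa_{m,p}\Big(m!\,(pm+1)^{m+1/p}\Big)^{1/k}$$

*exists. The same holds for $N_{[\,]}$ with a constant $\kappa^{[\,]}_{m,p}$. With an absolute constant $C$,*

$$4^{-1/k}\frac k\pi\le\kappa_{m,p}\le\kappa^{[\,]}_{m,p}\le\frac k\pi+C,\qquad\qquad \frac k\pi\le\kappa_{m,2}\le\frac k\pi+\frac{C\log^2k}{k}.$$

Together they give a formula valid for all $m$ at once.

**Corollary 1.4.** *Fix $1\le p<\infty$.*

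(i) *Put $\gamma_{m,p}=\pi\kappa_{m,p}(pm+1)^{(m+1/p)/k}/(pk^2)$ for finite $m$, and $\gamma_{\infty,p}=1$. Then*

$$\lim_{\varepsilon\to0^+}\ \sup_{1\le m\le\infty}\left|\frac{\log N(\varepsilon,\mathcal M_m,\|\cdot\|_p)}{p\,\gamma_{m,p}\,\Lambda_m(L)}-1\right|=0 .$$

*The same holds for $N_{[\,]}$, with $\kappa^{[\,]}_{m,p}$ in place of $\kappa_{m,p}$.*

(ii) *If $m\to\infty$ (or $m=\infty$) and $\varepsilon\to0$, then both entropies are asymptotic to*

$$\begin{cases}\dfrac p{\pi e}\,m^3\varepsilon^{-1/(m+1)}&\text{if }m/L\to0,\\[6pt] p\,\Phi(a)L^3&\text{if }m/L\to a\in(0,\infty),\\[4pt] \dfrac p{3\pi^2}L^3&\text{if }m/L\to\infty,\end{cases}$$

*where*

$$\Phi(a)=\frac1{2\pi}\int_0^\infty\Big(1-\frac a2\log\Big(1+\frac{w^2}{a^2}\Big)-w\arctan\frac aw\Big)_+^2dw .$$

The case $p=2$ of Theorem 1.3 sharpens the main theorem of Gao (2008) to an asymptotic equality. Theorem 1.2 describes, with its exact constant, the passage from that theorem to the $|\log\varepsilon|^3$ law.

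Passing through duality and small ball probabilities loses constants, so we argue differently. Up to a part of small entropy, $\mathcal M_m$ splits into periodic classes. The Fourier coefficients of these classes fill linear images of the trigonometric moment space, and we estimate their entropy by volumes. Counting information frequency by frequency goes back to Kolmogorov and Tihomirov (1961). The blockwise Taylor truncation in Lemma 3.2 follows Gao, Li and Wellner (2010). Section 4 uses adaptive partitions in the spirit of Birman and Solomjak (1967), and a change of variable similar to companding in quantization (Bennett (1948)).

## 2 A Periodic Model

In this section $C$ denotes absolute constants. We need two estimates of Birman and Solomjak (1967). For functions on $[0,1]$ and all $r>0$,

$$\log N\big(r,\{\|f\|_\infty+\operatorname{Var}f\le1\},\|\cdot\|_2\big)\le C/r,\tag{1}$$

$$\log N\big(r,\{\|f\|_2+\|f'\|_2\le1\},\|\cdot\|_\infty\big)\le C/r.\tag{2}$$

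We also use the usual volume bound: an ellipsoid in $\mathbb R^d$ with semi-axes $a_j$ is covered by $\prod_j3\max(1,a_j/r)$ Euclidean balls of radius $r$.

Let $\mathcal P$ be the set of non-negative measures of mass at most $1$ on $\mathbb R/\mathbb Z$, and write $\hat\nu(j)=\int e^{-2\pi\mathrm ijx}d\nu(x)$. For a summable complex sequence $\beta=(\beta_j)_{j\ge1}$, define

$$\mathcal S_\beta=\Big\{2\operatorname{Re}\sum_{j\ge1}\beta_j\hat\nu(j)e^{2\pi\mathrm ijx}:\nu\in\mathcal P\Big\}.$$

Fourier multipliers are extended to negative frequencies by conjugation and annihilate constants. Let $J$ be the multiplier $1/(2\pi\mathrm ij)$. For $\nu\in\mathcal P$, the function $J\nu$ has mean zero and variation at most $2$.

**Lemma 2.1.** *Let $R\ge1$ and $\rho>0$, and suppose that $j^2|\beta_j|\le R^2\rho$ for all $j>R$. Then*

$$\log N(C\rho,\mathcal S_\beta,\|\cdot\|_\infty)\le2\sum_{j\le R}\log_+\frac{|\beta_j|}{\rho}+CR.$$

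*Proof.* We have $\mathcal S_\beta=JDJ\mathcal P$, where $D$ is the multiplier $(2\pi\mathrm ij)^2\beta_j$. By (1), $J\mathcal P$ is covered by $e^{CR}$ balls of radius $1/R$ in $L^2$.

The operator $D$ maps each ball onto an ellipsoid with semi-axes $4\pi^2j^2|\beta_j|/R$, each occurring twice. These are at most $4\pi^2R|\beta_j|$ for $j\le R$, and at most $4\pi^2R\rho$ for $j>R$. Hence the ellipsoid is covered by $\prod_{j\le R}9\max(1,|\beta_j|/\rho)^2$ balls of radius $8\pi^2R\rho$.

By (2), the image under $J$ of each of these balls is covered by $e^{CR}$ uniform balls of radius $C\rho$. $\square$

For lower bounds we use the moment space

$$M_d=\{(\hat\nu(1),\dots,\hat\nu(d)):\nu\in\mathcal P\}\subset\mathbb C^d .$$

Adding a multiple of Lebesgue measure shows that probability measures give the same set. For $c\in\mathbb C^d$, let $f_c=2\operatorname{Re}\sum_{j\le d}c_je^{2\pi\mathrm ijx}$, and put

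$$Z_d=\{c:\|f_c\|_\infty\le1\},\qquad B_d=\{c:\|f_c\|_2\le1\}.$$

If $c\in Z_d$, then $1+f_c$ is a probability density. Thus $Z_d\subset M_d$, and $M_d$ is a convex body.

**Lemma 2.2.** *Take finitely many sequences $\beta^{(i)}$, radii $r_i>0$ and integers $d_i\ge0$. Suppose that $\prod_i\mathcal S_{\beta^{(i)}}$ is covered by $N$ products of $L^1$ balls, the $i$-th factor having radius $r_i$. Then*

$$\log N\ge2\sum_i\sum_{j\le d_i}\log\frac{|\beta^{(i)}_j|}{4r_i}.$$

*Proof.* Map the $i$-th function to its Fourier coefficients of orders $1,\dots,d_i$. The image of $\mathcal S_{\beta^{(i)}}$ has volume $\operatorname{vol}(M_{d_i})\prod_{j\le d_i}|\beta_j^{(i)}|^2$.

Splitting a function into positive and negative parts shows that an $L^1$ ball of radius $r_i$ is mapped into a translate of $r_i(M_{d_i}-M_{d_i})$. Rogers and Shephard (1957) proved that $\operatorname{vol}(K-K)\le\binom{2n}{n}\operatorname{vol}K\le4^n\operatorname{vol}K$ for convex bodies $K\subset\mathbb R^n$. So this translate has volume at most $(4r_i)^{2d_i}\operatorname{vol}(M_{d_i})$. Comparing the volumes of the products proves the lemma. $\square$

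In $L^2$ we use the exact volume of $M_d$. The following description is classical; see Simon (2005), or Section 3 of Gamboa and Rouault (2010). Given an interior point $(c_1,\dots,c_{j-1})$ of $M_{j-1}$, the possible values of $c_j$ fill a disc. If $c_j=\text{center}+\text{radius}\cdot\zeta_j$, then the radius equals $\prod_{l<j}(1-|\zeta_l|^2)$. By Fubini's theorem,

$$\operatorname{vol}M_d=\prod_{j=1}^d\int_{|\zeta|<1}(1-|\zeta|^2)^{2(d-j)}\,d^2\zeta=\frac{\pi^d}{(2d-1)!!}.$$

Since $\operatorname{vol}B_d=(\pi/2)^d/d!$, we obtain

$$1\le\frac{\operatorname{vol}M_d}{\operatorname{vol}B_d}=4^d\Big/\binom{2d}{d}\le2d+1.\tag{3}$$

For an integer $k\ge2$, write $\mathcal S_k$ for $\mathcal S_\beta$ with $\beta_j=(-2\pi\mathrm ij)^{-k}$.

**Proposition 2.3.** (a) *For small $r$, we have $\log N(r,\mathcal S_k,\|\cdot\|_\infty)\le(k/\pi+C)r^{-1/k}$. As $r\to0$, all limit points of $r^{1/k}H(r,\mathcal S_k)$ lie in $[4^{-1/k}k/\pi,\ k/\pi+C]$.*

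(b) *As $r\to0$, all limit points of $r^{1/k}\log N(r,\mathcal S_k,\|\cdot\|_2)$ lie in $[k/\pi,\ k/\pi+Ck^{-1}\log^2k]$.*

*Proof.* Put $R=r^{-1/k}/(2\pi)$, so that $|\beta_j|/r=(R/j)^k$. We have

$$2\sum_{j\le R}\log\frac{|\beta_j|}{r}\le2kR=\frac k\pi r^{-1/k},\tag{4}$$

and the two sides are asymptotically equal as $r\to0$. Part (a) follows from Lemma 2.1 with $\rho=r$, from Lemma 2.2 with one factor of radius $r/4$, and from $C^{1/k}=1+O(1/k)$.

For the lower bound in (b), project onto the first $d=\lfloor R\rfloor$ coefficients. The class is mapped onto $\Delta M_d$, where $\Delta=\operatorname{diag}(\beta_1,\dots,\beta_d)$. A ball of radius $r$ is mapped into a translate of $rB_d$. Now compare volumes, using (3) and (4).

For the upper bound in (b), take $d=\lfloor k^{-2/k}R\rfloor$ instead, and split each function at frequency $d$.

*Low frequencies.* Covering $\Delta M_d$ by translates of $rB_d$ amounts to covering $M_d$ by translates of $E=r\Delta^{-1}B_d$. Our choice of $d$ gives $E\subset k^{-2}B_d$. Hence $\|f_c\|_2+\|f_c'\|_2\le Cd/k^2$ for $c\in E$. Apply (2) with radius $1/(2k)$ and move the centers into $E$. It follows that $E$ is covered by $e^{Cd/k}$ translates of $k^{-1}Z_d\subset k^{-1}M_d$. Therefore

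$$\operatorname{vol}(M_d+E)\le e^{Cd/k}(1+1/k)^{2d}\operatorname{vol}M_d .$$

By Rogers and Zong (1997), for convex bodies $K,E\subset\mathbb R^n$ with $n\ge3$, one can cover $K$ by at most

$$(n\log n+n\log\log n+5n)\,\frac{\operatorname{vol}(K-E)}{\operatorname{vol}E}$$

translates of $E$. Our $E$ is symmetric, so (3) and (4) show that the low-frequency parts have entropy at most $2kR+CR/k+O(\log R)$ at radius $r$.

*High frequencies.* By (1), $J\mathcal P$ is covered by $e^{CR/k}$ balls of radius $k/R$ in $L^2$. Apply the multiplier $2\pi\mathrm ij\beta_j1_{\{j>d\}}$. Each ball becomes an ellipsoid with semi-axes $2\pi kr(R/j)^{k-1}$, $j>d$. All of these are at most $2\pi k^3r$, and those with $j>k^{4/k}R$ are at most $2\pi r/k$. There are at most $CRk^{-1}\log k+1$ remaining frequencies. So at radius $4\pi r/k$, the high-frequency parts have entropy at most $CRk^{-1}\log^2k+C\log k$.

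Combining the two estimates, we have, for fixed $k$,

$$\log N\big((1+4\pi/k)r,\mathcal S_k,\|\cdot\|_2\big)\le\Big(\frac k\pi+\frac{C\log^2k}{k}+o(1)\Big)r^{-1/k}.$$

Since $(1+4\pi/k)^{1/k}\le1+C/k^2$, this proves (b). $\square$

## 3 Proof of Theorem 1.2

In this section the constants $C,c>0$ depend only on $p$. We abbreviate $\psi=\psi_m$ and $\Lambda=\Lambda_m$. The function $\psi$ is an increasing bijection from $(0,\infty)$ onto $\mathbb R$. Let $\Omega$ be its inverse, and put

$$h(u)=\Lambda'(u)=\frac1\pi\int_0^\infty(u-\psi(\omega))_+\,d\omega=\frac1\pi\int_{-\infty}^u\Omega(v)\,dv .$$

**Lemma 3.1.** *Let $u>0$ and $q=\min(m,u)$. Then*

$$q\,\Omega(u)\le Ch(u),\qquad q\,h(u)\le C\Lambda(u),\qquad qu^2\le C\Lambda(u).$$

*Moreover, $|\log\Lambda(u+t)-\log\Lambda(u)|\le C|t|/q$ for $|t|\le u/2$.*

*Proof.* Comparison with an integral gives

$$\log\omega\le\psi(\omega)\le\log\omega+\pi\omega/2\le2\omega,\tag{5}$$

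so $\Omega(v)\ge v/2$. Also,

$$\tfrac12\min(m,\omega)\le\omega\psi'(\omega)=1+\sum_{j=1}^m\frac{\omega^2}{j^2+\omega^2}\le k.\tag{6}$$

Hence $(\log\Omega)'\le8/q$ on $[u-q/2,u]$, and so $\Omega\ge e^{-4}\Omega(u)$ on this interval. The first inequality follows. We also obtain

$$\int_0^{q/4}\Omega(u-t)\,dt\le e^4\int_{q/4}^{q/2}\Omega(u-t)\,dt.$$

Thus

$$\pi\Lambda(u)=\int_0^\infty t\,\Omega(u-t)\,dt\ge\frac q4\int_{q/4}^\infty\Omega(u-t)\,dt\ge cq\,h(u),$$

which is the second inequality.

Together they give $\Lambda(u)\ge cq^2\Omega(u)$. If $u\le m$, the third inequality follows from $\Omega(u)\ge u/2$. If $u>m$, it follows from $\Omega(u)\ge\Omega(m)e^{(u-m)/k}\ge cm(u/k)^2$, where we used (6). For the last assertion, integrate $\Lambda'(v)/\Lambda(v)\le C/\min(m,v)$. $\square$

From now on $q=\min(m,L)$ is assumed sufficiently large in terms of $p$. Set

$$T=\sqrt q,\qquad n=\lceil2pL/T\rceil,\qquad I_i=[iT,(i+1)T),\qquad b=\min(m,2L).$$

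By Lemma 3.1, quantities of order $qL^2/T$ are $O(\Lambda(L)/T)$, and so are admissible errors.

We substitute $x=e^{-y}$, so that the norm becomes that of $L^p([0,\infty),e^{-y}dy)$. Define

$$K(y)=(1-be^{-y}/m)_+^m,$$

with $K(y)=\exp(-be^{-y})$ when $m=\infty$. Let $\mathcal K$ be the class of functions $K*\mu(y)=\int K(y-s)\,d\mu(s)$, where $\mu\ge0$ is carried by $[0,\infty)$ and $\|\mu\|\le1$. Since $b\le m$, the substitution $t=be^s$ shows that

$$\mathcal K\subset\mathcal G_m,\qquad\text{and}\qquad\mathcal Q_m\subset\mathcal K\ \text{ if }m<\infty.\tag{7}$$

The kernel $K$ is the distribution function of a random variable $Y$. For finite $m$, $Y$ is a translate of the maximum of $m$ independent standard exponential variables. For $m=\infty$, it has a Gumbel law. In both cases $|\mathbb Ee^{-\mathrm i\omega Y}|=\omega e^{-\psi(\omega)}$ for $\omega>0$. Put

$$\chi(z)=\mathbb E\Big(\frac12-\frac{z-Y}T+\Big\lfloor\frac{z-Y}T\Big\rfloor\Big).$$

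This function is continuous and $T$-periodic, has mean zero, and satisfies $|\chi|\le1/2$. Its Fourier coefficients are $\beta_j=\mathbb Ee^{-\mathrm i\omega_jY}/(2\pi\mathrm ij)$, where $\omega_j=2\pi j/T$. Thus

$$|\beta_j|=e^{-\psi(\omega_j)}/T,\qquad j\ge1.\tag{8}$$

After rescaling $I_i$ to $[0,1)$, the functions $\chi*\mu_i$ with $\mu_i\ge0$ carried by $I_i$ and $\|\mu_i\|\le1$ form exactly the class $\mathcal S_\beta$.

**Lemma 3.2.** *Let $\mathcal R$ be the class of differences*

$$K*\mu-\sum_{i<n}1_{I_i}\,\big(\chi*(\mu|_{I_i})\big),$$

*with $\mu$ as in the definition of $\mathcal K$. Then $H(11\varepsilon^2,\mathcal R)\le C\Lambda(L)/T$.*

*Proof.* For $z\ge0$, expand $K(z)=\sum_{j\ge0}c_je^{-jz}$, where $c_0=1$ and $|c_j|\le b^j/j!$. Let $K_d$ be the sum over $j\le d:=\lceil e^2b\rceil$. We claim that

$$K(z)\le\varepsilon^2e^{-|z|}\quad(z\le0),\qquad |K(z)-K_d(z)|\le\varepsilon^2e^{-z}\quad(z\ge0).\tag{9}$$

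If $b=m$, both left sides vanish. If $b=2L$, the first bound follows from $K(z)\le\exp(-2Le^{|z|})$. The second follows from $\sum_{j>d}b^j/j!\le\sum_{j>d}e^{-j}\le\varepsilon^2$.

Let $V=\operatorname{span}\{y,1,e^{-y},\dots,e^{-dy}\}$. This space is translation invariant and has dimension at most $Cq$. We show that for each $s$, the function

$$y\longmapsto K(y-s)-1_{I_i}(s)\,\chi(y-s)\tag{10}$$

is within $4\varepsilon^2$ of $V$, uniformly on $I_i$. For $s\notin I_i$, the difference $y-s$ has constant sign on $I_i$, and (9) applies directly.

For $s\in I_i$, use $\lfloor v/T\rfloor=\sum_{l\ge1}1_{\{v\ge lT\}}-\sum_{l\ge0}1_{\{v<-lT\}}$ to obtain

$$\chi(z)-K(z)=\text{const}-\frac zT+\sum_{l\ge1}K(z-lT)+\sum_{l\ge1}\big(K(z+lT)-1\big).$$

Here $z=y-s$ lies in $(-T,T)$. Drop the first sum and replace $K$ by $K_d$ in the second. The result is an element of $V$, and by (9) the error is at most $2\varepsilon^2\sum_{l\ge0}e^{-lT}\le4\varepsilon^2$.

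Now integrate (10) against $\mu$. On $I_i$, every member of $\mathcal R$ is within $4\varepsilon^2$ of an element of $V$ bounded by $2$. Hence the restrictions of $\mathcal R$ to $[0,nT)$ are covered by $(1+8/\varepsilon^2)^{n\dim V}$ uniform balls of radius $5\varepsilon^2$. On $[nT,\infty)$ we use the bracket $[0,1]$, whose size is $e^{-nT/p}\le\varepsilon^2$. The logarithm of the number of brackets is at most $CnqL\le CqL^2/T$. $\square$

**Upper bound.** We first show that for every real $u$,

$$\log N(Ce^{-u},\mathcal S_\beta,\|\cdot\|_\infty)\le Th(u)+CT\Omega(u).\tag{11}$$

If $\Omega(u)\le2$, then $u\le4$ by (5), and one ball suffices. Otherwise, apply Lemma 2.1 with $R=T\Omega(u)/(2\pi)$ and $\rho=e^{-u}/T$. Its hypothesis holds by (8), since the identity in (6) shows that $\omega^2e^{-\psi(\omega)}$ decreases for $\omega\ge2$ when $m\ge2$. As $\psi$ is increasing, $2\sum_{j\le R}(u-\psi(\omega_j))\le Th(u)$. This proves (11).

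On $I_i$, use (11) with

$$u_i=L+A-i\tau,\qquad\tau=T/p-1\ge1,$$

where $A$ is a large constant. We obtain brackets for the functions $\sum_{i<n}1_{I_i}(\chi*(\mu|_{I_i}))$ of size at most

$$\Big(\sum_{i<n}(2Ce^{-u_i})^pe^{-iT}\Big)^{1/p}\le2Ce^{-A}\varepsilon\Big(\sum_{i\ge0}e^{-ip}\Big)^{1/p}\le\frac\varepsilon2 .$$

Since $h$ and $\Omega$ are increasing, the logarithm of their number is at most

$$T\sum_{i<n}\big(h(u_i)+C\Omega(u_i)\big)\le T\Big(\frac{\Lambda(u_0)}{\tau}+Ch(u_0)+C\Omega(u_0)\Big)\le\Big(1+\frac CT\Big)p\Lambda(L).$$

The last step uses Lemma 3.1 and $T/q=1/T$.

Suppose first that $m\le m':=\lceil L^{3/2}\rceil$. Then $mL\le CqL^2/T$. So Lemma 3.2, (7) and Lemma 1.1 with $r=\varepsilon^2$ give the upper bound in Theorem 1.2.

If $m>m'$, then $\mathcal M_m\subset\mathcal M_{m'}$ and $q=L=\min(m',L)$. It remains to compare $\Lambda_{m'}$ with $\Lambda_m$. For $\omega\ge4L$, the terms with $j\le\lceil3L\rceil$ already give $\psi_{m'}(\omega)\ge\frac32L\log2>L$. For $\omega\le4L$,

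$$\psi_m(\omega)-\psi_{m'}(\omega)\le\frac{\omega^2}{2m'}\le8\sqrt L .$$

Therefore $\Lambda_{m'}(L)\le\Lambda_m(L+8\sqrt L)\le(1+C/\sqrt L)\Lambda_m(L)$ by Lemma 3.1. This completes the proof of the upper bound.

**Lower bound.** Let $\mathcal K_0$ consist of the functions $\sum_{i<n}1_{I_i}(\chi*\mu_i)$, where $\mu_i\ge0$ is carried by $I_i$ and $\|\mu_i\|\le e^{-i-1}$. The total mass is less than $1$, so $\mathcal K_0\subset\mathcal K-\mathcal R$. By (7) and Lemmas 1.1 and 3.2,

$$\log N(2\varepsilon,\mathcal K_0,\|\cdot\|_p)\le\log N(\varepsilon,\mathcal M_m,\|\cdot\|_p)+C\Lambda(L)/T.\tag{12}$$

If $f$ has norm at most $2\varepsilon$ in $L^p(e^{-y}dy)$, Hölder's inequality gives

$$\frac1T\int_{I_i}|f(y)|\,dy\le r_i:=2\varepsilon e^{(i+1)T/p}.$$

Apply Lemma 2.2 with these radii and $\beta^{(i)}=e^{-i-1}\beta$, choosing each $d_i$ so as to retain exactly the positive terms. By (8),

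$$\log N(2\varepsilon,\mathcal K_0,\|\cdot\|_p)\ge2\sum_{i<n}\sum_{j\ge1}\big(v_i-\psi(\omega_j)\big)_+,$$

where $v_i=L-\log(8T)-(i+1)\tau'$ and $\tau'=T/p+1$. By monotonicity and (5),

$$2\sum_{j\ge1}(v_i-\psi(\omega_j))_+\ge Th(v_i)-\frac T\pi\int_0^{2\pi/T}(L-\log\omega)\,d\omega\ge Th(v_i)-CL.$$

Also, $\sum_{i<n}h(v_i)\ge(\Lambda(v_0)-\Lambda(v_n))/\tau'$. We have $v_0\ge L-CT$ and $v_n\le0$, and (5) gives $\Lambda(0)\le1/\pi$. Thus, by Lemma 3.1,

$$\log N(2\varepsilon,\mathcal K_0,\|\cdot\|_p)\ge\frac T{\tau'}\big(\Lambda(L-CT)-1\big)-CnL\ge\Big(1-\frac CT\Big)p\Lambda(L).$$

Together with (12), this finishes the proof of Theorem 1.2. $\square$

## 4 Proof of Theorem 1.3

Here $m<\infty$ and $p$ are fixed, and constants may depend on both. We treat the two entropies simultaneously. Put $\alpha=m+1/p$, and define

$$U\nu(x)=\frac1{m!}\int(t-x)_+^m\,d\nu(t),\qquad\mathcal B=\{U\nu|_{(0,1]}:\nu\ge0\text{ on }(0,1],\ \|\nu\|\le1\}.$$

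On $(0,1)$, the $k$-th derivative of $U\nu$ is $(-1)^k\nu$. The $k$-th derivative of the corresponding member of $\mathcal S_k$ is $(-1)^k(\nu-\|\nu\|\,dx)$. So the two functions differ by a polynomial of degree at most $k$, which is bounded by $2$. These polynomials have uniform entropy $O(\log(1/r))$ at radius $r^2$. Consequently, the bounds on limit points in Proposition 2.3 hold for $\mathcal B$ as well, and for small $r$,

$$\log N(r,\mathcal B,\|\cdot\|_\infty)\le Cr^{-1/k}.\tag{13}$$

For an interval $I$, open on the left and closed on the right, write $U_I\nu=1_I\,U(\nu|_I)$. We record three properties.

1. $0\le U_I\nu\le\nu(I)|I|^m$.
2. On $I$, the difference $U\nu-U_I\nu$ is a polynomial of degree at most $m$, lying between $0$ and $U\nu$.
3. An affine change of variable, followed by multiplication by $|I|^{-1/p}$, is an order-preserving isometry from $L^p(0,1]$ onto $L^p(I)$. It maps $w|I|^\alpha\mathcal B$ onto $\{U_I\nu:\nu(I)\le w\}$.

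**Proposition 4.1.** *The limit $\kappa=\lim_{r\to0^+}r^{1/k}H(r,\mathcal B)$ exists.*

*Proof.* Fix $0<\eta<1/2$ and put $s=\lceil\eta^{-2}\rceil$. Let $n\ge1/\eta$ be a large integer, and let $x_j=j/(sn)$. Constants in this proof do not depend on $\eta$ or $n$.

Given $\nu$ as in the definition of $\mathcal B$, define

$$\lambda=\frac{\nu+\alpha\,dx}{1+\alpha},\qquad z_j=\lfloor n\lambda(0,x_j]\rfloor-\lfloor n\lambda(0,x_{j-1}]\rfloor,\quad1\le j\le sn.$$

The $z_j$ are non-negative integers with sum at most $n$. Hence there are at most $\binom{sn+n}{n}\le e^{Cn\log(1/\eta)}$ possible vectors $z$.

Each $z$ determines a partition of $(0,1]$. Every maximal run of cells $(x_{j-1},x_j]$ with $z_j=0$ forms one *long* interval. Every cell with $z_j\ge1$ is divided into $z_j$ equal *short* intervals. There are at most $n+1$ long intervals and at most $n$ short ones.

A long interval $I$ satisfies $\lambda(I)\le1/n$. By the weighted arithmetic–geometric mean inequality and property 1,

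$$\nu(I)|I|^\alpha\le\lambda(I)^{1+\alpha}\le n^{-1-\alpha},\qquad\|U_I\nu\|_\infty\le Cn^{-k}.\tag{14}$$

A short interval $I$ in the $j$-th cell satisfies $\lambda(I)\le2z_j/n$. Since $m\ge1$,

$$\|U_I\nu\|_\infty\le C\frac{z_j}n(z_jsn)^{-m}\le C\eta^2n^{-k}.\tag{15}$$

Fix $z$, and write $U\nu=f_1+f_2+P$. Here $f_1$ and $f_2$ are the sums of $U_I\nu$ over the long and the short intervals, respectively. By property 2, $P$ belongs to a fixed space of piecewise polynomials of dimension at most $k(2n+1)$. We cover the three parts separately.

By (14) and property 3, the functions $f_1$ have entropy at most $(n+1)H(\eta,\mathcal B)$ at radius

$$(n+1)^{1/p}\eta\,n^{-1-\alpha}\le(1+\eta)\eta\,n^{-k}.$$

By (15), all the functions $f_2$ lie in one bracket of size $C\eta^2n^{-k}$.

Finally, $\|U\nu-P\|_\infty\le Cn^{-k}$. By (13), the functions $P$ therefore fall into $e^{Cn}$ sets of uniform diameter $Cn^{-k}$. Each set is covered by $(C/\eta^2)^{k(2n+1)}$ uniform balls of radius $\eta^2n^{-k}$.

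Taking the union over $z$, we obtain

$$H\big((1+C\eta)\eta\,n^{-k},\mathcal B\big)\le(n+1)H(\eta,\mathcal B)+Cn\log(1/\eta).$$

Let $n\to\infty$ and use monotonicity in the radius. This gives

$$\limsup_{r\to0^+}r^{1/k}H(r,\mathcal B)\le(1+C\eta)^{1/k}\eta^{1/k}\big(H(\eta,\mathcal B)+C\log(1/\eta)\big).$$

Now take the lower limit as $\eta\to0^+$. $\square$

Define $\kappa_{m,p}$ and $\kappa^{[\,]}_{m,p}$ to be the values of $\kappa$ for the two entropies. Proposition 2.3 gives the bounds stated in Theorem 1.3. It remains to compare $\mathcal M_m$ with $\mathcal B$. By Lemma 1.1 with $r=\varepsilon^2$, we may replace $\mathcal M_m$ by

$$\mathcal Q_m=\Big\{U\nu:\nu\ge0\text{ on }(0,1],\ \int t^m\,d\nu(t)\le m!\Big\}.$$

Fix $\theta>1$. Put $n=\lceil2pL/\log\theta\rceil$ and $I_i=(\theta^{-i-1},\theta^{-i}]$ for $0\le i<n$. Call a class, depending on $\varepsilon$, *negligible* if its entropy is $O(L^2)$ at a radius $O(\varepsilon^2)$. The constants here may depend on $\theta$. Adding a negligible class does not affect asymptotic bounds of the form $\text{const}\cdot\varepsilon^{-1/k}$.

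Uniformly bounded piecewise polynomials of degree at most $m$, on $n$ given intervals of bounded total length, form a negligible class. So do the functions with values in $[0,1]$ that vanish outside $(0,\theta^{-n}]$. By property 2, each of $\mathcal Q_m$ and

$$\mathcal Q^*=\Big\{\sum_{i<n}U_{I_i}\nu:\int t^m\,d\nu\le m!\Big\}$$

is contained in the sum of the other and a negligible class.

Next, place intervals $J_i$ of lengths $\theta^{im/\alpha}|I_i|$ consecutively, so that they fill $(0,\ell_n]$. Since $1-m/\alpha=1/(pm+1)$,

$$\ell_n=(1-\theta^{-1})\sum_{i<n}\theta^{-i/(pm+1)}\ \longrightarrow\ \ell(\theta):=\frac{1-\theta^{-1}}{1-\theta^{-1/(pm+1)}}\qquad(\varepsilon\to0).$$

The isometries of property 3 combine to give an order-preserving isometry $W$ from $L^p(\theta^{-n},1]$ onto $L^p(0,\ell_n]$. It sends $U_{I_i}\nu$ to $U_{J_i}\tilde\nu$, where $\tilde\nu|_{J_i}$ is $\theta^{-im}$ times the affine image of $\nu|_{I_i}$. In particular,

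$$\int_{I_i}t^m\,d\nu\le\tilde\nu(J_i)\le\theta^m\int_{I_i}t^m\,d\nu .$$

Writing $\mathcal B^*_w=\{\sum_{i<n}U_{J_i}\tilde\nu:\tilde\nu\ge0,\ \|\tilde\nu\|\le w\}$, we conclude that

$$\mathcal B^*_{m!}\subset W\mathcal Q^*\subset\mathcal B^*_{\theta^mm!}.$$

By property 2, $\mathcal B^*_w$ and $\{U_{(0,\ell_n]}\tilde\nu:\|\tilde\nu\|\le w\}$ again differ by a negligible class. By property 3, the latter class has the same entropy as $w\ell_n^\alpha\mathcal B$. Proposition 4.1 now shows that all limit points of $\varepsilon^{1/k}H(\varepsilon,\mathcal M_m)$ lie between

$$\kappa\big(m!\,\ell(\theta)^\alpha\big)^{1/k}\qquad\text{and}\qquad\kappa\big(\theta^mm!\,\ell(\theta)^\alpha\big)^{1/k}.$$

As $\theta\downarrow1$, we have $\ell(\theta)\to pm+1$. This proves Theorem 1.3. $\square$

*Proof of Corollary 1.4.* Suppose that $L/m\to\infty$, with $m$ fixed or varying. Put $\Omega_0=(m!/\varepsilon)^{1/k}$. Then $\Omega_0/m\to\infty$, and

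$$\frac{L-\psi_m(\Omega_0w)}k=\log\frac1w-\frac1{2k}\sum_{j=1}^m\log\Big(1+\frac{j^2}{\Omega_0^2w^2}\Big).$$

The positive part of this expression is bounded by $\log_+(1/w)$ and converges to it. Since $\int_0^1\log^2w\,dw=2$, dominated convergence gives

$$\Lambda_m(L)\sim\frac{k^2}\pi\Big(\frac{m!}\varepsilon\Big)^{1/k}.\tag{16}$$

By (16) and Theorem 1.3, the ratio in (i) tends to $1$ for each fixed finite $m$. The bounds on $\kappa_{m,p}$ and $\kappa_{m,p}^{[\,]}$ show that $\gamma_{m,p}\to1$ as $m\to\infty$, for both entropies. So by Theorem 1.2, the ratio is as close to $1$ as we wish once $m$ and $L$ are both large. This proves (i).

The first case of (ii) follows from Theorem 1.2, (16) and $(m!)^{1/k}\sim m/e$. If $m/L\to a\in(0,\infty]$, Riemann sums of a decreasing integrable function give

$$\frac{\psi_m(Lw)}L\longrightarrow\frac12\int_0^a\log\Big(1+\frac{w^2}{t^2}\Big)dt.$$

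The limit equals $\frac a2\log(1+w^2/a^2)+w\arctan(a/w)$ for finite $a$, and $\pi w/2$ for $a=\infty$. The functions $(1-\psi_m(Lw)/L)_+$ are eventually bounded by $1+\log_+(1/w)$ and, by monotonicity, supported in a fixed bounded interval. Hence $\Lambda_m(L)/L^3$ tends to $\Phi(a)$ or to $1/(3\pi^2)$, respectively. Theorem 1.2 now gives the remaining two cases. $\square$

## 5 Some Remarks

Our results also hold for the class of all $k$-monotone functions on $(0,1)$ bounded by $1$, where $2\le k\le\infty$. This class contains $1-\mathcal M_{k-1}$. Conversely, the first part of the proof of Lemma 1.1 applies to each of its members, after extension by continuity to $[0,1]$.

We allowed covering balls to have arbitrary centers. For $p=2$ this makes no difference to the asymptotics, because nearest-point projection moves the centers into the closure of the convex set $\mathcal M_m$. In the setting of Gao (2008), Theorem 1.3 therefore reads

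$$\lim_{\varepsilon\to0^+}\varepsilon^{\frac1{m+1}}\log N(\varepsilon,\mathcal M_m,\|\cdot\|_2)=(1+\delta_m)\,\frac{m+1}\pi\Big(m!\,(2m+1)^{m+1/2}\Big)^{\frac1{m+1}},$$

where $0\le\delta_m\le Cm^{-2}\log^2(m+1)$ with an absolute constant $C$.

For fixed $m$, the constant $\kappa_{m,p}$ is characterized by Proposition 4.1, but we have not found a closed form for it. In particular, we do not know whether $\delta_m>0$. We also do not claim that the error term $q^{-1/2}$ in Theorem 1.2 is optimal. It comes from balancing the cost $1/T$ of separating the blocks against the loss $T/q$ from freezing the weight $e^{-y}$ on each block.
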